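# Nonconvergence of a modified Newton's method for best rank-one approximation to tensors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Tensor computation; Rank-one approximation; Modified Newton's method; Generalized Rayleigh quotient; Non-isolated solutions

**Abstract.** Chang, Sun and Chen safeguarded the GRQ-Newton method for rank-one tensor approximation by a sufficient increase test, and proved that a subsequence of the iterates tends to a KKT point. We show that this cannot be improved to convergence of the iterates, even for a random start close to the solution set. We give a $2\times4\times4$ tensor of spectral norm 1, and consider a range of algorithmic parameters containing those of their experiments. From almost every start with objective value above $2/5$, the method eventually takes only full Newton steps, and the optimality gap contracts with limiting ratio $1/49$. Yet the distance between consecutive rank-one iterates tends to $1/2$, and their limit points fill a circle of best approximations. The tensor is not generic, since its solutions form a manifold. Alternating least squares converges linearly on it from almost every start.

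## 1. Introduction

Best rank-one approximation is a basic problem of numerical multilinear algebra [5,14]. For a real third order tensor $\mathscr A=(a_{ijk})$ it is equivalent to

$$\max\ f(\omega)=\sum_{i,j,k}a_{ijk}x_iy_jz_k,\qquad \omega=(x,y,z)\in\mathcal S,\tag{1.1}$$

where $\mathcal S$ is the product of the three unit spheres. The point $\omega$ represents the rank-one tensor $\lambda\,x\otimes y\otimes z$, with $\lambda=f(\omega)$.

Let $b=(b_1,b_2,b_3)$ be the gradient of $f$. The residual is $Pb=b-\lambda\omega$, and its zeros are the Karush–Kuhn–Tucker (KKT) points. Let $U$ normalize each of the three blocks of a vector, and let $A_1,A_2,A_3$ be the matrices obtained by contracting $\mathscr A$ with $x,y,z$. Consider the equation

$$J_\gamma\,\delta\omega=\lambda\omega-b,\qquad 
J_\gamma=\begin{pmatrix}-\lambda I&\gamma A_3&\gamma A_2\\ \gamma'A_3^T&-\lambda I&\gamma A_1\\ \gamma'A_2^T&\gamma'A_1^T&-\lambda I\end{pmatrix}.\tag{1.2}$$

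For $\gamma=\gamma'=1$, the step $\omega\mapsto U(\omega+\delta\omega)$ is the generalized Rayleigh quotient (GRQ) Newton step of Zhang and Golub [14]. We call it the *Newton step*. Chang, Sun and Chen [3] globalized it in two ways. Their symmetric modified Newton's algorithm (SMN) uses $\gamma'=\gamma$, and their unsymmetric one (UMN) uses $\gamma'=1$.

**Algorithm 1.1** (*SMN and UMN* [3]). Fix $c\in(0,\frac12)$, $\beta,\rho\in(0,1)$ and an integer $M\ge1$. Start from $\omega^0\in\mathcal S$ with $\lambda^0>0$. At $\omega=\omega^p$, proceed as follows.

- Set $\omega^{p+1}=U(\omega+\delta\omega)$ for the largest $\gamma\in\{1,\rho,\dots,\rho^M\}$ such that (1.2) has a solution satisfying
$$f(U(\omega+\delta\omega))\ge\lambda+c\|Pb\|^2/\lambda.\tag{1.3}$$
- If there is no such $\gamma$, set $\omega^{p+1}=U(\omega+\alpha Pb/\lambda)$, where $\alpha$ is the largest of $1,\beta,\beta^2,\dots$ that increases $f$ by at least $c\alpha\|Pb\|^2/\lambda$.

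The global convergence theorem of [3] states that $\liminf_p\|Pb(\omega^p)\|=0$. More has since been proved for the alternating least squares (ALS) method. Wang and Chu [13] obtained convergence of the whole sequence for generic tensors, Uschmajew [12] obtained it for all tensors, and Hu and Li [6] gave rates. For symmetric matrices, Rayleigh quotient iteration converges up to sign whenever its residual tends to zero, even at a multiple eigenvalue [10]. One may therefore expect Algorithm 1.1 to converge too, at least from almost every start.

We show that it need not. Let $m\ge2$ and $0<a\le2/5$. Let $\mathscr A_a\in\mathbb R^{2\times2m\times2m}$ have the slices

$$\mathscr A_a(1,:,:)=I_{2m},\qquad \mathscr A_a(2,:,:)=a\begin{pmatrix}0&-I_m\\ I_m&0\end{pmatrix}.\tag{1.4}$$

The optimal value of (1.1) is then 1. Define $q\in(0,1/7]$ and $\psi$ by

$$(1-a^2)q^2+q=a^2,\qquad \psi=\arctan\sqrt q.\tag{1.5}$$

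We say that a sequence $\omega^p$ *rotates* if there are a great circle $y(\Theta)=g_1\cos\Theta+g_2\sin\Theta$, a sign $\varsigma$ and numbers $\Theta_p$ such that

$$\omega^p-\big((\varsigma,0),\,y(\Theta_p),\,\varsigma y(\Theta_p)\big)\to0,\qquad \Theta_{p+1}-\Theta_p\to\psi,\qquad \frac{1-\lambda^{p+1}}{1-\lambda^p}\to q^2.$$

**Theorem 1.1.** *Let the methods be applied to $\mathscr A_a$ in exact arithmetic, without a stopping rule.*

(a) *The GRQ-Newton sequence rotates for almost every $\omega^0$ in a neighborhood of the solution set.*

(b) *Let $0<c<1/6$ and $0<\rho<1/2$. For both SMN and UMN, and for almost every $\omega^0$ with $\lambda^0>0$, one of the following holds:*

- *the sequence rotates, and all but finitely many steps are Newton steps;*
- *$\lambda^p\to a$, and every limit point is a saddle point.*

*In particular, the sequence rotates for almost every $\omega^0$ with $\lambda^0>a$.*

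Thus the starts from which these algorithms converge to a local maximizer form a null set. The experiments in [3] use $c=10^{-4}$ and $\rho=1/4$, which are covered.

For $a=2/5$ we have $q=1/7$ and $2\cos2\psi=3/2$. Since $3/2$ is not an algebraic integer, $\psi/\pi$ is irrational. The limit set of $\Theta_p$ modulo $2\pi$ is closed and invariant under addition of $\psi$, so it is the whole circle. The Frobenius distance between consecutive rank-one iterates tends to $\sqrt2\sin\psi=1/2$.

The closest earlier work concerns Newton-type methods near non-isolated solutions. Rebjock and Boumal [11] showed that capture can fail for trust-region methods with exact subproblem solutions, even under quadratic growth. Izmailov and Solodov [7] illustrated nonconvergent dual sequences in problems with nonunique multipliers. For nonsymmetric matrices, Rayleigh quotient iteration can fail on open sets [2], but it is not an ascent method. The divergence examples for line search methods in [4,9] build an objective around a prescribed orbit. We know of no earlier polynomial problem on which Newton steps approach the optimal value monotonically and geometrically, while the iterates fail to converge from almost every start near the solution set.

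Section 2 computes the Newton step for $\mathscr A_a$, and Section 3 determines its dynamics near the solutions. Section 4 treats SMN and UMN and completes the proof. Section 5 makes a comparison with ALS and with other safeguards, and Section 6 concludes.

## 2. The Newton step for the example

### 2.1. Coordinates

Identify $\mathbb R^{2m}$ with $\mathbb C^m$, and put

$$X=x_1+iax_2,\quad w=y^*z,\quad \xi=ax_2,\quad \kappa=a^{-2}-1\ge\tfrac{21}4,\quad n=|X|^2=1-\kappa\xi^2.$$

Then

$$f=\operatorname{Re}(Xw),\qquad b_1=(\operatorname{Re}w,-a\operatorname{Im}w),\qquad b_2=Xz,\qquad b_3=\bar Xy.$$

Write

$$Xz=(\lambda+i\nu)y+\varphi e,\qquad \nu\in\mathbb R,\quad\varphi\ge0,\quad y^*e=0,\quad\|e\|=1,$$

and define $R,r\ge0$ and, when $R>0$, $j\in[0,1]$ by

$$R^2=\nu^2+\varphi^2=n-\lambda^2,\qquad r^2=1-\lambda^2=\kappa\xi^2+R^2,\qquad j=\varphi^2/R^2.$$

Since $\|b_1\|\le1$ and $\|b_2\|^2=\|b_3\|^2=n$, we have

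$$\|Pb\|^2\le\kappa\xi^2+3R^2.\tag{2.1}$$

**Lemma 2.1.** *The KKT points with $\lambda>0$ are the global maximizers $((\varsigma,0),y,\varsigma y)$, $\varsigma=\pm1$, at which $\lambda=1$, and saddle points at which $\lambda=a$.*

**Proof.** The equation $Xz=\lambda y$ gives $|X|=\lambda$ and $w=\bar X/\lambda$. Then $b_1=\lambda x$ reads $(x_1,a^2x_2)=\lambda^2x$. Hence either $\lambda=1$ and $x_2=0$, or $\lambda=a$ and $x_1=0$. In the second case, varying $x$ with $z=\bar Xy/|X|$ increases $f=|X|$, whereas varying $z$ alone decreases it. □

Let $\mathcal N=\{\omega\in\mathcal S:\lambda>0,\ r<r_0\}$, where $r_0$ is small in terms of $a$ and $c$. On $\mathcal N$, the distance to the solution set is $O(r)$. The symmetry $(x,y,z)\mapsto(-x,y,-z)$ commutes with the Newton step, so we may assume $x_1>0$. Then $x_1$, $n$ and $\lambda$ are all $1+O(r^2)$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $a$ unless stated otherwise.

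### 2.2. The Newton direction

Primes refer to $\omega'=\omega+\delta\omega$, and the subscript $+$ refers to $\omega_+=U(\omega')$. Put

$$X'=X(1+D),\qquad D=D_1+iD_2,\qquad \tau=\lambda\varphi|D|/R^2.$$

The number $\tau$ will measure the movement along the solution set.

**Lemma 2.2.** *If $\omega\in\mathcal N$ and $\varphi>0$, then $J_1$ is nonsingular. Moreover $D_1=O(r|D_2|+R^2)$, and*

$$(\kappa+j)D_2=-\kappa\xi(1+O(r^2))+\tfrac14\nu R^2(1+O(r^2)),\tag{2.2}$$

$$|D|\asymp|\xi|+R^2,\qquad |D|\ge\tfrac12R^2(1-O(r^2)),\tag{2.3}$$

$$(\kappa+j)\xi_+=\xi(j+O(r^2))+\tfrac14\nu R^2(1+O(r^2)),\tag{2.4}$$

$$(1+\tau^2)\varphi_+=|D|\tau(1+O(r^2)),\tag{2.5}$$

$$(1+\tau^2)\nu_+=D_2\tau^2(1+O(r^2))+O(r^2|D_2|)+\tfrac14\nu R^2(1+O(r^2)).\tag{2.6}$$

*The numbers $\lambda_+$, $(x_+)_1$ and $\varphi_+$ are positive, and $(\xi_+,\nu_+,\varphi_+)$ depends only on $(\xi,\nu,\varphi)$.*

**Proof.** The last two block rows of (1.2) are

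$$\lambda y'=Xz'+DXz,\qquad \lambda z'=\bar X(y'+\bar Dy).$$

Set $Z=Z_1+iZ_2=-(2\lambda D_1+i\nu D)/R^2$ and $T=-\lambda\varphi D/R^2$, so that $|T|=\tau$. Eliminating $z'$ gives

$$y'=(\lambda Z-\bar D)y+Te,\qquad Xz'=\frac n\lambda\,g,\qquad g:=y'+\bar Dy=\lambda Zy+Te.\tag{2.7}$$

The first block row of (1.2) is

$$y'^*z+y^*z'-w=\lambda(\bar X'-i\kappa\xi'),\qquad \xi'=\xi(1+D_1)+x_1D_2.$$

By (2.7), $y'^*Xz=y^*Xz'=nZ$. Multiply the row by $X$ and put $s=\kappa x_1\xi$. Its real and imaginary parts become

$$2nZ_1=\lambda(2+D_1+sD_2),\qquad 2nZ_2=\nu-\lambda(n+\kappa x_1^2)D_2-\lambda s(1+D_1).$$

The definition of $Z$ is equivalent to

$$D_1=\frac{\nu D_2-R^2Z_1}{2\lambda},\qquad Z_2=\frac{\nu Z_1-(1-j)D_2}{2\lambda}.\tag{2.8}$$

We take $Z_1,D_2$ as unknowns, and use the real part to simplify the imaginary part. The Newton equation is then equivalent to

$$\begin{aligned}
\Big(2n+\frac{R^2}2\Big)Z_1-\Big(\frac\nu2+\lambda s\Big)D_2&=2\lambda,\\
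-\Big(\frac\nu{4\lambda}+\frac s2\Big)R^2Z_1+\Big[\lambda(n+\kappa x_1^2)-\frac{n(1-j)}\lambda+s\nu+\frac{\nu^2}{4\lambda}\Big]D_2&=-\lambda s.
\end{aligned}\tag{2.9}$$

The bracket equals $\kappa+j+O(r^2)$, and the matrix of (2.9) is $\operatorname{diag}(2,\kappa+j)+O(r)$. Hence the solution is unique, with $D_2=O(r)$ and $Z_1=1+O(r^2)$.

The second equation now gives (2.2), and (2.8) gives the bound on $D_1$. Also $R^2Z_1=\nu D_2-2\lambda D_1\le2|D|$. These facts imply (2.3). Both $x_1'$ and $\|x'\|$ are $1+O(r^2)$, so (2.4) follows from the formula for $\xi'$.

Next, $X_+z_+=\sqrt n\,(1+D)g/(\|x'\|\|g\|)$. Take its inner product with $y_+$, and its determinant with $y_+$ in the basis $y,e$. This gives

$$\lambda_++i\nu_+=\Lambda(1+D)(\tau^2+\lambda^2|Z|^2-\lambda ZD),\qquad \varphi_+=\Lambda|1+D||D|\tau,\tag{2.10}$$

where

$$\Lambda=\frac{\sqrt n}{\|x'\|\|y'\|\|g\|}=\frac{1+O(r^2)}{1+\tau^2}.$$

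This proves (2.5) and the last sentence of the lemma. Finally,

$$\nu_+/\Lambda=D_2\big[\tau^2+\lambda^2|Z|^2-\lambda Z_1(1+2D_1)\big]-\lambda Z_2(D_1+D_1^2-D_2^2).$$

The bracket is $\tau^2+O(r^2)$. By (2.8), the remaining term is $\frac14\nu R^2(1+O(r^2))+O(r^2|D_2|)$. This proves (2.6). □

### 2.3. Acceptance of the step

**Lemma 2.3.** *Let $c<1/6$, $\omega\in\mathcal N$ and $\varphi>0$. Then the Newton step satisfies (1.3) strictly, and*

$$r_+^2\le r^2/5,\qquad 1-\lambda_+\le2a^2(1-\lambda).$$

**Proof.** Lemma 2.2 gives

$$|\xi_+|\le\frac{j|\xi|}{\kappa+j}+O(r^3),\qquad R_+\le|D|+O(r^3)\le\frac{\kappa|\xi|}{\kappa+j}+O(r^2).$$

Since $\kappa j^2+\kappa^2\le(\kappa+j)^2$, we obtain

$$r_+^2\le\xi^2+O(r^3)\le r^2/\kappa+O(r^3).$$

Both stated bounds follow, because $1/\kappa<\min(1/5,2a^2)$. Furthermore,

$$\lambda_+-\lambda\ge\frac{r^2-r_+^2}2\ge\frac{(\kappa-1)\xi^2+R^2}2-O(r^3)\ge\Big(\frac16-O(r)\Big)(\kappa\xi^2+3R^2).$$

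Now apply (2.1). □

## 3. Nonconvergence analysis

In this section $\omega^p$ is a Newton sequence that starts in $\mathcal N$ with $\varphi>0$. By Section 2 it keeps these properties, and $r_p\to0$ geometrically. A subscript $p$ denotes evaluation at $\omega^p$.

The leading terms in Lemma 2.2 can vanish, so the error terms cannot simply be dropped. We first show that the sequence separates from the set $\varphi=0$ on the scale $r^2$.

**Lemma 3.1.** *The quantity $\varepsilon=r^2/\varphi$ satisfies $\varepsilon_+\le\varepsilon/2+O(r)$. Hence $\varepsilon_p\to0$ geometrically.*

**Proof.** If $\tau\ge1$, then (2.5) gives

$$\varphi_+=(1+O(r^2))\frac{R^2}{\varphi}\frac{\tau^2}{1+\tau^2}\ge\frac25\varphi.$$

Lemma 2.3 then yields $\varepsilon_+\le\varepsilon/2$.

If $\tau<1$, then $\varphi_+\asymp|D|^2\varphi/R^2$ and $r_+\lesssim\varphi_++j|\xi|+r^3$. By (2.3), $|D|\gtrsim|\xi|$ and $|D|\gtrsim rR$. Therefore

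$$\varepsilon_+\lesssim\varphi_++\frac{(j^2\xi^2+r^6)R^2}{|D|^2\varphi}\lesssim\varphi_++j\varphi+\frac{r^4}\varphi\lesssim r+r^2\varepsilon.\qquad\square$$

From $\varphi\le R\le r$, the bound $\tau\gtrsim\varphi$ and Lemma 3.1, we get

$$r\le\varepsilon,\qquad\varepsilon_+\lesssim\varepsilon,\qquad r^2\le\varepsilon^2j,\qquad r^2\lesssim\varepsilon\tau.\tag{3.1}$$

Dividing (2.6) by (2.5) thus gives

$$\frac{\nu_+}{\varphi_+}=\frac{D_2}{|D|}\tau(1+O(r^2))+O(\varepsilon)+\frac\nu\varphi\,\frac{R^4}{4|D|^2}(1+O(r^2)).\tag{3.2}$$

Put

$$\sigma=|\nu|/\varphi,\qquad u=j|\xi|/R^3,\qquad v=|\xi|/R^2,$$

and note that $j=1/(1+\sigma^2)$.

**Lemma 3.2.** *One of the following holds:*

(i) *$\sup_p|\xi_p|/R_p^3<\infty$ and $\inf_pj_p>0$;*

(ii) *for all large $p$, $u_{p+1}\gtrsim\varepsilon_p^{-2}$ and $v_{p+1}\gtrsim(1+\tau_p)/\varepsilon_p$.*

**Proof.** Suppose that $u_p<1$ for all large $p$. Then $|\xi|<R^3/j\le\varepsilon^2R$, and so $\tau\lesssim|\xi|/R+\varphi\lesssim\varepsilon$. By (3.2) and (2.3),

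$$\sigma_+\le\sigma(1+O(r^2))+O(\varepsilon).$$

The errors are summable, so $\sigma_p$ is bounded. Hence $j_p$ is bounded below, and (i) follows.

Otherwise $u_p\ge1$ for arbitrarily large $p$. It suffices to derive the two bounds in (ii) from $u\ge1$ when $\varepsilon$ is small. They imply $u_+\ge1$, so induction applies.

Let $u\ge1$. By (2.4) and (3.1), $|\xi_+|\asymp j|\xi|\ge R^3$. With $Q=|D|\tau/(1+\tau)$, formulas (2.5), (2.6) and (3.1) give

$$\varphi_+\asymp Q/(1+\tau),\qquad R_+\lesssim Q+R^3.$$

If $Q\le R^3$, then $\tau\le1$ by (2.3), and $R_+\lesssim|\xi_+|$. Thus

$$u_+\gtrsim j_+/R_+^2\ge\varepsilon_+^{-2}\gtrsim\varepsilon^{-2},\qquad v_+\gtrsim1/R_+\ge1/\varepsilon.$$

If $Q>R^3$, then $R_+\lesssim Q$ and $j_+\gtrsim(1+\tau)^{-2}$. Thus

$$u_+\gtrsim\frac{j|\xi|}{(1+\tau)^2Q^3}\ge\frac{j|\xi|}{|D|^3\tau^2}\ge\frac{|\xi|R^2}{|D|^5},$$

$$\frac{v_+}{1+\tau}\gtrsim\frac{j|\xi|}{(1+\tau)Q^2}\ge\frac{j|\xi|}{|D|^2\tau}\ge\frac{|\xi|\varphi}{|D|^3}.$$

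When $|\xi|\ge R^2$, we have $|D|\lesssim|\xi|\le r$, so the two right sides are $\gtrsim R^2/r^4$ and $\gtrsim\varphi/r^2$. When $|\xi|<R^2$, we have $|D|\lesssim R^2$ and $|\xi|\ge R^3$, so they are $\gtrsim R^{-5}$ and $\gtrsim\varphi/R^3$. In both cases they are $\gtrsim\varepsilon^{-2}$ and $\gtrsim\varepsilon^{-1}$. □

Alternative (i) is exceptional. The proof uses the standard cone argument of invariant manifold theory.

**Lemma 3.3.** *There is a null set $E\subset\mathcal N$ that contains all points of $\mathcal N$ with $\varphi=0$ and is met by every sequence satisfying* (i).

**Proof.** Write $\xi=\zeta R^3$, $\nu=R\sin\vartheta$, $\varphi=R\cos\vartheta$ and $\ell=\log R$, with $|\vartheta|<\pi/2$. For an integer $L\ge2$ let

$$\mathcal B_L=\{|\zeta|\le L,\ \cos^2\vartheta\ge1/L,\ 0<R\le\bar R_L\},$$

where $\bar R_L$ will be chosen small. This set is convex in $(\zeta,\ell,\vartheta)$. A sequence satisfying (i) eventually stays in some $\mathcal B_L$. Constants in this proof may depend on $L$.

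By (2.8) and (2.9), $D$ and $Z$ are analytic in $(\zeta,R,\vartheta)$ up to and including $R=0$. Also $D_2=O(R^3)$ and $D_1=-\frac12R^2+O(R^4)$. Hence $T=-\lambda\cos\vartheta\,D/R$ and $|D|\tau=\lambda\cos\vartheta\,|D|^2/R$ are analytic. By (2.7) and (2.10), so are $\xi_+$, $\nu_+$ and $\varphi_+$.

Lemma 2.2 gives $(\varphi_+,\nu_+)=\frac14R^3(\cos\vartheta,\sin\vartheta)+O(R^5)$. Together with (2.4), this yields analytic functions $h_1,\dots,h_4$ of $(\zeta,R,\vartheta)$ such that

$$\vartheta_+=\vartheta+R^2h_1,\qquad\ell_+=3\ell-\log4+R^2h_2,$$

$$\frac{\zeta\cos^2\vartheta+\frac14\sin\vartheta}{\kappa+\cos^2\vartheta}+R^2h_3=\frac{\xi_+}{R^3}=\zeta_+R^6h_4.$$

Consider two sequences that stay in $\mathcal B_L$, and let $\Delta$ denote their difference. Put $Y_p=|\Delta\zeta_p|$ and $V_p=|\Delta\ell_p|+|\Delta\vartheta_p|$. The derivatives of $R^2h_i$ with respect to $(\zeta,\ell,\vartheta)$ are $O(\bar R_L^2)$. The mean value theorem therefore gives

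$$V_{p+1}\le4V_p+\eta Y_p,\qquad Y_p\le CV_p+\eta Y_{p+1},$$

where $C=C(a,L)$ and $\eta\to0$ as $\bar R_L\to0$. Choose $\bar R_L$ so that $\eta(8+4C\eta)\le1$.

If $Y_p\ge2CV_p$, these inequalities imply $Y_{p+1}\ge Y_p/(2\eta)$ and $Y_{p+1}\ge2CV_{p+1}$. Since $Y_p\le2L$ for all $p$, the condition $V_0=0$ forces $Y_0=0$.

So for each $(\nu,\varphi)$, at most one $\xi$ starts a sequence that stays in $\mathcal B_L$. These starting triples form a Borel set, which is null by Fubini's theorem. The map $\omega\mapsto(\xi,\nu,\varphi)$ is a submersion where $x_1,\lambda,\varphi>0$, so the corresponding subset of $\mathcal N$ is null.

Let $E$ be the union of these subsets over $L$, their images under the sign symmetry, and $\mathcal N\cap\{\varphi=0\}$. The last set is null because $\varphi=0$ means $|y^*z|=1$, and $m\ge2$. □

Alternative (ii) will lead to the following scalar recurrence.

**Lemma 3.4.** *Let $H(t)=(1+t^2)/(1+\kappa+\kappa t^2)$. Suppose that $t_p>0$ and*

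$$t_{p+1}t_p(1+t_{p-1}^2)=H(t_p)\exp(\delta_p),\qquad\sum_p|\delta_p|<\infty.\tag{3.3}$$

*Then $t_p\to\sqrt q$.*

**Proof.** The function $H$ increases from $1/(\kappa+1)$ to $1/\kappa$. Dividing consecutive instances of (3.3) gives

$$t_{p+2}=F(t_{p-1},t_p,t_{p+1})\exp(\delta_{p+1}-\delta_p),\qquad F(t',t,t'')=\frac{t\,(1+t'^2)H(t'')}{(1+t^2)H(t)}.$$

Since $\kappa\ge21/4$, for large $p$ we have

$$t_pt_{p+1}\le\frac15,\qquad t_{p+2}\le\frac65\,\frac{t_p(1+t_{p-1}^2)}{1+t_p^2}.$$

If $t_p>2/3$, it follows that $t_{p\pm1}\le0.3$ and

$$t_{p+2}\le\tfrac65\cdot\tfrac12\cdot1.09<\tfrac23,\qquad t_{p+3}\le\tfrac6{25}(t_p+1/t_p)\le0.78\,t_p.$$

Repeating this argument, we find arbitrarily late triples of consecutive terms that are all at most $2/3$.

We have $F(t,t,t)=t$, and $F$ is strictly increasing in each variable on $(0,3/4]^3$. For the middle variable this follows from

$$t\,\partial_t\log F=\frac{1-t^2}{1+t^2}-\frac{2t^2}{(1+t^2)(1+\kappa+\kappa t^2)}\ge\frac7{25}-\frac{18}{25}\cdot\frac4{25}>0.$$

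On this cube, $F$ therefore lies between its smallest and largest arguments. Start from a triple bounded by $2/3$, so late that the remaining sum of $|\delta_{p+1}-\delta_p|$ is below $\log(9/8)$. The sequence then stays in a compact subset of $(0,3/4]$. The logarithm of $\max(t_p,t_{p+1},t_{p+2})$ is nonincreasing up to summable errors. Hence this maximum converges to some $t_*>0$.

Take any pointwise limit $(\hat t_k)_{k\in\mathbb Z}$ of shifts of the sequence. It solves the recurrence without errors, and every three consecutive terms have maximum $t_*$. If $\hat t_k=t_*$, strict monotonicity forces the three preceding terms to equal $t_*$, and hence all preceding terms. This happens for arbitrarily large $k$, so $\hat t_k\equiv t_*$. Therefore $t_p\to t_*$.

By (3.3), $t_*^2(1+\kappa+\kappa t_*^2)=1$, which is (1.5) with $q=t_*^2$. □

**Theorem 3.1.** *Every Newton sequence that starts in $\mathcal N$ and never meets $E$ rotates.*

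**Proof.** Alternative (ii) of Lemma 3.2 holds. Write $o_p$ for any term that tends to zero geometrically, with constants that may depend on the sequence. Then $\varepsilon_p$, $1/u_p$ and $1/v_p$ are $o_p$. Lemma 2.2 and (3.1) give, at step $p$,

$$D=-\frac{i\kappa\xi}{\kappa+j}(1+o_p),\qquad\xi_+=\frac{j\xi}{\kappa+j}(1+o_p).\tag{3.4}$$

In particular $\xi_p$ eventually has a fixed sign.

*The steplengths.* By (3.2), $\sigma_{p+1}\lesssim1+\tau_p+\sigma_p/v_p^2$. Put $\chi_p=\sigma_p/(1+\tau_{p-1})$. Alternative (ii) gives

$$\sigma_p/v_p^2\lesssim\varepsilon_{p-1}^2\chi_p,\qquad\chi_{p+1}\lesssim1+\varepsilon_{p-1}^2\chi_p.$$

Hence $\chi_p$ is bounded, and the last term of (3.2) is $o_p$. Consequently $\sigma_+=\tau+(1+\tau)o_p$, and

$$j_+=\frac{1+o_p}{1+\tau^2}.\tag{3.5}$$

By (2.5), $\varphi_+=j_+|D|\tau(1+o_p)$. Since $\tau_+=\lambda_+j_+|D_+|/\varphi_+$, formula (3.4) yields

$$\tau_+\tau=\frac{|D_+|}{|D|}(1+o_p)=\frac{j}{\kappa+j_+}(1+o_p).$$

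By (3.5), this is (3.3) with $t_p=\tau_p$. Thus $\tau_p\to\sqrt q$, $j_p\to1/(1+q)$ and $\xi_{p+1}/\xi_p\to q$.

The ratio $R/|\xi|=\lambda\sqrt j\,|D|/(\tau|\xi|)$ also converges. Hence $r_{p+1}/r_p\to q$, and $(1-\lambda^{p+1})/(1-\lambda^p)\to q^2$.

*The directions.* Let $\psi_p=\arctan\tau_p$ and $d=Te/\tau=-(D/|D|)e$. The pair $y,d$ is orthonormal, and (2.7) gives

$$y_+=y\cos\psi_p+d\sin\psi_p+o_p.$$

Let $\Pi=I-y_+y_+^*$. The vector $e_+$ is a positive multiple of $(1+D)\Pi g=(1+D)\bar D\,\Pi y$, and

$$\Pi y=\sin\psi_p\,(y\sin\psi_p-d\cos\psi_p)+o_p.$$

Since $\psi_p\to\psi>0$, we obtain $e_+=(\bar D/|D|)(y\sin\psi_p-d\cos\psi_p)+o_p$. By (3.4), $D_+/|D_+|=D/|D|+o_p$. Therefore

$$d_+=-y\sin\psi_p+d\cos\psi_p+o_p.$$

Thus the frame $(y,d)$ turns in its own plane through $\psi_p$, up to a summable error. Put $\Theta_p=\sum_{k<p}\psi_k$. Turning the $p$th frame back through $\Theta_p$ gives a Cauchy sequence, whose limit is an orthonormal pair $g_1,g_2$. Hence $y^p-y(\Theta_p)\to0$. Finally, $x^p-(1,0)$ and $z^p-y^p$ are $O(r_p)$. □

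## 4. The symmetric and unsymmetric algorithms

It remains to show that almost no run meets $E$, whichever steps the algorithm selects. Pulling null sets back through an iteration is a familiar device in saddle avoidance results [8]. Here we need it for every *trial map*: the step defined by (1.2) for a fixed $\gamma$, and the line search step for a fixed $\alpha$.

**Lemma 4.1.** *Let $\gamma\in(0,\frac12)\cup\{1\}$ and $\alpha\in(0,1]$. For $\mathscr A_a$, each trial map of SMN or UMN is uniquely defined and is a local diffeomorphism outside a null set. Hence preimages of null sets are null.*

**Proof.** Up to a locally constant sign, each map is $U\circ\Phi$ with $\Phi$ polynomial. For (1.2) take $\Phi=\det(J_\gamma)(\omega+\delta\omega)$. For the line search take $\Phi=b+\eta\lambda\omega$, with $\eta=(1-\alpha)/\alpha$.

For $k\in\mathbb R^3$ write $k\odot\omega=(k_1x,k_2y,k_3z)$. The map $U\circ\Phi$ is defined and has invertible derivative at $\omega$ exactly when

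$$T_\omega\mathcal S\times\mathbb R^3\to\mathbb R^{4m+2},\qquad(h,k)\mapsto\Phi'(\omega)h+k\odot\Phi(\omega)$$

is invertible. The squared determinant of this map is analytic on the connected manifold $\mathcal S$. It therefore suffices to find one regular point, and we may allow $\lambda=0$ there.

Take $\hat\omega=((1,0),y,iy)$, at which $\lambda=0$ and $w=i$. Let $K=J_\gamma+\lambda I$. If $K\delta\omega=0$ at $\hat\omega$, the last two block rows give

$$\delta y=-\overline{\delta X}\,y,\qquad\delta z=-(\gamma'/\gamma)\,\delta X\,z.$$

The first row then gives $(1+\gamma'/\gamma)\,\delta X\,w=0$. So $K$ is invertible at $\hat\omega$. In particular the Euclidean Hessian $B$ of $f$, which is $K$ for $\gamma=1$, is invertible there.

For the line search, $\Phi'(\hat\omega)=B+\eta\hat\omega b^T$. Since $B\hat\omega=2b$, its determinant is $(1+3\eta/2)\det B\ne0$. It maps the space $\{k\odot\hat\omega\}$ onto $\{k\odot b\}$. Hence $\hat\omega$ is regular.

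For (1.2), multilinearity gives

$$K(k\odot\omega)=(Wk)\odot b,\qquad K^T(k\odot\omega)=(W^Tk)\odot b,\qquad W=\begin{pmatrix}0&\gamma&\gamma\\ \gamma'&0&\gamma\\ \gamma'&\gamma'&0\end{pmatrix}.$$

Put $\mu=\mathbf 1-W^{-1}\mathbf 1$. Near $\hat\omega$ these identities yield

$$\omega+\delta\omega=\mu\odot\omega+\lambda J_\gamma^{-1}(\mu\odot\omega),$$

$$f(\omega+\delta\omega)=\mu_1\mu_2\mu_3(1+\Gamma)\lambda+O(\lambda^2),\qquad\Gamma=\sum_i\frac{(W^{-1}\mu)_i}{\mu_i},$$

provided that no $\mu_i$ vanishes. On the smooth hypersurface $\lambda=0$, the trial map then only changes signs. Its derivative across this hypersurface is nonzero if $1+\Gamma\ne0$.

If $\gamma'=\gamma$, then $\mu=(1-\frac1{2\gamma})\mathbf 1\neq0$ and $\Gamma=\frac3{2\gamma}$.

If $\gamma'=1$ and $\gamma<\frac12$, then

$$\mu=\frac{(\gamma,\ \gamma^2,\ \gamma^2+\gamma-1)}{\gamma(1+\gamma)},\qquad W^{-1}\mu=\frac{(\gamma^3+2\gamma^2-2\gamma,\ 2\gamma-1,\ 2-\gamma)}{\gamma(1+\gamma)^2}.$$

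No $\mu_i$ vanishes, and

$$(1+\gamma)(1+\Gamma)=\gamma^2+3\gamma-1-\frac{1-2\gamma}{\gamma^2}-\frac{2-\gamma}{1-\gamma-\gamma^2}<\frac34-2<0.$$

So $\hat\omega$ is regular in both cases. □

The next lemma is the argument of [3, Section 3] in a slightly stronger form.

**Lemma 4.2.** *Every limit point of Algorithm 1.1 is a KKT point.*

**Proof.** There is $C>0$ such that $f(U(\omega+h))\ge\lambda+h^TPb-C\|h\|^2$ for all $\omega\in\mathcal S$ and all tangent $h$. Thus every accepted steplength is at least $\min\{1,\beta(1-c)\lambda^0/C\}$. Each iteration therefore increases $f$ by at least a fixed multiple of $\|Pb\|^2$. Since $f$ is bounded, $Pb(\omega^p)\to0$. □

**Proof of Theorem 1.1.** There are countably many finite compositions of trial maps. By Lemma 4.1, for almost every start all trial steps are uniquely defined and the sequence never meets $E$. Part (a) now follows from Theorem 3.1.

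In part (b), $\lambda^p$ is nondecreasing. By Lemmas 4.2 and 2.1, its limit is $a$ or $1$. If the limit is $a$, all limit points are saddle points and $\lambda^0\le a$. If the limit is 1, the sequence enters $\mathcal N$ with $\varphi>0$. By Lemma 2.3, $\gamma=1$ is accepted from then on, and Theorem 3.1 applies. □

## 5. Comparison with ALS and other safeguards

An ALS sweep replaces $x$, $y$ and $z$ in turn by the normalized vectors $b_1$, $b_2$ and $b_3$. For $\mathscr A_a$ it leaves $z$ unchanged and ends with $y=Xz/|X|$. Each later sweep multiplies $x_2/x_1$ by $a^2$. Hence, whenever $\operatorname{Re}w\neq0$ at the start, ALS converges linearly to the best approximation $(1,0)\otimes z^0\otimes z^0$.

Demanding a larger increase of $f$ does not repair Newton's method. By Lemma 2.3, each Newton step in $\mathcal N$ with $\varphi>0$ achieves at least the fraction $1-2a^2$ of the largest possible increase, and $a$ may be arbitrarily small. A direct comparison with ALS does not repair it either.

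**Corollary 5.1.** *Consider the method that computes both the Newton step and an ALS sweep, and moves to the point with the larger objective value. For $\mathscr A_a$, its iterates rotate for a set of starts of positive measure.*

**Proof.** Take a sequence as in Theorem 3.1. By (2.6), (3.4) and the limits of $\tau_p$ and $j_p$,

$$\nu/\xi\to-\kappa q,\qquad R^2/\xi^2\to\kappa^2q(1+q)=\kappa(1-q).$$

Thus $r_+^2/\xi^2\to\kappa q^2(2-q)$.

Since $w=1+i(\nu-\xi)+O(r^2)$, an ALS sweep from the same point gives $R_{\rm ALS}=0$ and $\xi_{\rm ALS}=a^2(\xi-\nu)+O(r^2)$. By (1.5), $a^2(1+\kappa q)=2q/(1+q^2)$. Therefore

$$\frac{r_+^2}{r_{\rm ALS}^2}\to\frac{(2-q)(1+q^2)^2}4<1,$$

so the Newton step is eventually always the better one.

Let $G$ be the set of points whose Newton sequence rotates and wins every comparison. Almost every Newton sequence in $\mathcal N$ meets $G$. By Lemma 4.1, $G$ is not null. □

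Arbitrarily long stretches of this behavior also occur for open sets of tensors.

**Corollary 5.2.** *Let $c<1/6$, $N\ge1$ and $\eta>0$. There is a nonempty open set of pairs $(\mathscr A,\omega^0)$, with $\mathscr A\in\mathbb R^{2\times4\times4}$, with the following property. Each of the first $N$ steps of SMN and UMN starts at a point with $\|Pb\|<\eta$, and changes the rank-one iterate by more than $0.49$ in the Frobenius norm.*

**Proof.** Start far enough along a sequence from Theorem 3.1 with $a=2/5$ and $m=2$. At its next $N$ points, $J_1$ is nonsingular and (1.3) is strict. These $N$ steps therefore depend continuously on the tensor and the start. □

**Remark 5.1.** A standard safeguard does restore convergence. Suppose that a step from (1.2) must satisfy, in addition to (1.3),

$$\lambda^{p+1}-\lambda^p\ge c'\|\omega^{p+1}-\omega^p\|^2$$

for a fixed $c'>0$. Every step, including a line search step, then increases $f$ by at least a fixed multiple of $\|Pb(\omega^p)\|\,\|\omega^{p+1}-\omega^p\|$. Also, a step that leaves $f$ unchanged does not move. For an objective that is analytic near a limit point, these two properties imply convergence to that point [1, Theorem 3.2]. This applies to $f\circ U$ for every tensor.

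## 6. Conclusions

The subsequential convergence theorem of [3] cannot be strengthened to the convergence of iterates that is known for ALS. For $c<1/6$ and $\rho<1/2$, both modified Newton's algorithms almost surely fail to converge to a local maximizer of the tensor (1.4). From almost every start with $\lambda^0>a$, they approach the solution set geometrically while turning along it through an angle that tends to a positive constant.

The failure concerns the iterates. A run with $\lambda^0>a$ that is stopped at a sufficiently small residual still returns a nearly best approximation, but tightening the tolerance does not make the output settle. We have not determined whether the saddle alternative in Theorem 1.1(b) occurs with positive probability, nor the smallest format in which nonconvergence is possible.
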